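# Exact hierarchical clustering against the best possible pruning: a threshold at $N^{3/2}$ for single linkage

Claude

*Autonomous unpublished manuscript*

(Technical Report)

**Abstract.** When distances are expensive, hierarchical agglomerative clustering (HAC) can avoid many of them through the triangle inequality. We ask how close an algorithm can come to the best possible saving. For a dataset of $N$ objects, let $C$ be the smallest number of distances that determine the single-linkage merges, with their heights and the pairs that cause them. We give an always-correct randomized algorithm that, in every metric space and without knowing $C$, evaluates $\tilde O(NC^{2/3})$ distances in expectation. It takes exponential time; a polynomial-time version evaluates $\tilde O(N^{5/4}C^{1/2})$. Thus $C\le N^{3/2-\delta}$ always permits a polynomial saving. The exponent $3/2$ is optimal: every algorithm that is exact on all metrics needs $\tilde\Omega(N^2)$ evaluations on some input with $C=\tilde O(N^{3/2})$. It also needs $\Omega(N^{5/3})$ on some input with $C=\tilde O(N)$. Both inputs have constant doubling dimension. Against the best choice of pivots, a polylogarithmic overhead suffices. For complete linkage, $\Omega(N^2)$ evaluations can be necessary although $O(N)$ distances determine the result.

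## 1 Introduction

With edit distances, trajectories and similar data, the cost of HAC lies mostly in evaluating the metric. Nanni [14] reduces this cost without changing the result. He computes the distances from a few *pivots*, derives bounds on all other distances, and evaluates a pair only when its bounds do not suffice. He proves a gain for well-separated clusters, observes that it fades on sparse data, and asks which properties of the data govern it.

Worst-case analysis cannot answer this question, because some metrics require all pairs to be evaluated. Each dataset, however, has its own optimum: the number $C$ of distances that an algorithm would evaluate if it were told which ones are useful. The difficulty is to find useful distances without paying for the others.

In this work we show that, for single linkage, every substantial saving can be partly found, with no assumption on the metric. We also locate where this stops being true. The results are below; upper bounds count expected evaluations, and $\tilde O$ hides powers of $\log N$.

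| Benchmark | Upper bound | Lower bound, on some input |
|---|---|---|
| Best pivots, cost $C_{\rm piv}$ | $\tilde O(C_{\rm piv})$, polynomial time | |
| Any $C$ | $\tilde O(NC^{2/3})$, exponential time | $\Omega(N^{5/3})$ with $C=\tilde O(N)$ |
| Any $C$ | $\tilde O(N^{5/4}C^{1/2})$, polynomial time | $\tilde\Omega(N^2)$ with $C=\tilde O(N^{3/2})$ |
| Complete linkage | | $\Omega(N^2)$ when $O(N)$ distances determine the result |

The main tool, Theorem 1, involves no clustering and no distance threshold. It finds distances whose bounds are at least as good as those of *any* unknown small set of distances, on most of a prescribed set of pairs. This is what allows us to treat all levels of a dendrogram, whose heights are not known in advance.

## 2 Background and related work

We first define the optimum of a dataset, and then review earlier work.

### 2.1 HAC and certificates

Let $d$ be a metric on a dataset $D$ of $N$ objects. To break ties, number the pairs of objects once and for all. The *key* of a pair is (distance, number), ordered lexicographically. Single linkage repeatedly merges the two clusters joined by the pair of least key. Its output is the list of these *tree pairs* with their distances, that is, the minimum spanning tree.

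An algorithm is *exact* if it is correct for every metric and all its random choices.

**Definition 1.** A set $Q$ of pairs is a *certificate* if all metrics that agree with $d$ on $Q$ give the same output. The least size of a certificate is $C$.

Every run of an exact algorithm evaluates a certificate. Conversely, an algorithm tailored to $d$ can evaluate a smallest one and fall back on brute force if it sees unexpected values. So $C$ is the least cost of any exact algorithm on $d$.

Let $d_Q$ be the shortest-path distance using the pairs of $Q$, and put

$$\ell_Q(a,b)=\max\{d(u,v)-d_Q(a,u)-d_Q(v,b):\ \{u,v\}\in Q\text{ or }u=v\}.$$

Then $\ell_Q\le d$, with equality on $Q$. The *$Q$-key* of a pair $e$ is ($\ell_Q(e)$, number).

**Proposition 1.** *A certificate $Q$ contains all tree pairs. The $Q$-key of any other pair exceeds every key on the tree path between its objects.*

*Proof.* $Q$ is connected, since otherwise its components could be moved arbitrarily far apart. Let $e\notin Q$, and give $e$ a positive length $\lambda\in[\ell_Q(e),d_Q(e)]$. By the definition of $\ell_Q$, the shortest-path metric of $Q\cup\{e\}$ agrees with $d$ on $Q$. It gives $e$ length $\lambda$, and it must have the same output as $d$.

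A tree pair $e\notin Q$ has $d_Q(e)>d(e)$, because it cannot be replaced by a path of shorter pairs. Taking $\lambda=d_Q(e)$ would then change the output. For a non-tree pair $e\notin Q$, a tiny $\lambda$ would change the output, so $\ell_Q(e)>0$. Take $\lambda=\ell_Q(e)$ and apply the cycle property of minimum spanning trees. For $e\in Q$, apply it directly. □

Pivots give a special kind of certificate. A set $P$ of objects *prunes* a non-tree pair $\{a,b\}$ if the second conclusion of Proposition 1 holds with $\max_{z\in P}|d(z,a)-d(z,b)|$ in place of $\ell_Q$. Let $C_{\rm piv}\ge C$ be the minimum, over nonempty $P$, of $N|P|$ plus the number of pairs not pruned.

### 2.2 Related work

Bounds derived from paths of known distances go back to Shasha and Wang [16]. Triangle-inequality pruning has been applied to HAC [14], neighbor graphs [15], spanners [12], and proximity problems including spanning trees [2]. These works give experiments, or guarantees under assumptions on the data. In general metrics, even approximating the spanning tree takes $\Omega(N^2)$ evaluations in the worst case [9]. For approximation in doubling metrics, see [8].

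Comparison with the best algorithm for each input is known as instance optimality [5]. Hetland [7] characterizes the optimum for a single metric search, when the distances within the dataset are known. For spanning trees with independent uncertainty intervals, a constant competitive ratio is possible [4]; in our setting one evaluation can constrain all pairs. In graph reconstruction [11], the oracle returns the distances of the hidden sparse graph. Here the hidden graph only bounds the answers. We know of no published guarantee for HAC in terms of $C$.

We borrow several techniques. Random pivots dispose of pairs with many possible intermediate nodes, as for directed spanners [3]. Resampling among overloaded nodes follows Thorup and Zwick [17]. Weight doubling comes from Littlestone [13] and, on cuts, from online network design [1]. Counting by sign patterns is as in [6].

## 3 Matching an unknown set of distances

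### 3.1 Distance approximations as shortest paths

Let $V$ be a set of $n$ nodes. Let $w:V\times V\to\mathbb R\cup\{\infty\}$ satisfy $w(x,x)=0$ and $w(x,z)\le w(x,y)+w(y,z)$. Negative and asymmetric values are allowed. For a set $Q$ of arcs, $w_Q\ge w$ denotes the shortest-path length in $Q$.

Lower bounds on a metric have this form. Take two copies $a^+,a^-$ of each object and set

$$w(a^+,b^+)=w(a^-,b^-)=d(a,b),\qquad w(a^+,b^-)=-d(a,b),\qquad w(a^-,b^+)=\infty .$$

The triangle inequality for $w$ follows from that for $d$, and evaluating an arc takes at most one distance. A set $Q$ of pairs gives $6|Q|+N$ finite arcs, including the arcs $(a^+,a^-)$. With these arcs,

$$w_Q(a^+,b^-)=-\ell_Q(a,b).$$

**Theorem 1.** *Given $m\ge n$, $0<\varepsilon<1$, and a set $U$ of $T$ ordered pairs of distinct nodes, a randomized procedure evaluates a set $E$ of arcs of expected size $\tilde O(nm^{2/3})$ with the following property. For every fixed set $Q$ of at most $m$ arcs, the expected number of $(a,b)\in U$ with $w_E(a,b)>w_Q(a,b)$ is at most $\varepsilon T$.*

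*The same holds in polynomial time with expected size $\tilde O(n^{5/4}m^{1/2})$. Here $\tilde O$ also hides powers of $1/\varepsilon$.*

The idea is to cut each shortest path of $Q$ into three parts. Sampling finds the arcs of the middle part. The two outer parts may be impossible to find, so we replace each by a single direct arc. The main work is to locate the endpoints of these two arcs cheaply.

It suffices to prove the theorem with $O(\varepsilon T)$ in place of $\varepsilon T$, and for $\varepsilon\ge1/n$. Let $L=\lceil c_0\ln n\rceil$ for a large constant $c_0$. "With high probability" means with failure probability at most $n^{-5}$. No arc is paid for twice, so such failures have a negligible effect on all expectations. We assume each such event once it has been established. The events used to bound costs do not involve $Q$.

### 3.2 Selecting pivots

For $\sigma=(a,b)$, call $w(a,z)+w(z,b)$ the *detour* of $z$. Let $t(\sigma)$ be the least detour of a current pivot. The *interval* $I(\sigma)$ is the set of nodes with detour less than $t(\sigma)$. Figure 1 selects the pivots, using an integer parameter $k$.

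```
1. A := V
2. repeat at most floor(log2 n)+1 times, while A is not empty:
3.    draw k uniform nodes of A as new pivots,
         and evaluate all arcs into and out of them
4.    draw k uniform pairs (a,b) of U,
         and evaluate all arcs out of a and into b
5.    keep in A the nodes that lie in the intervals
         of more than 2L of these k pairs
```
**Fig. 1.** Pivot selection. Draws are independent.

**Proposition 2.** *Pivot selection evaluates $O(kn\log n)$ arcs. With high probability, every interval has at most $Ln/k$ nodes, and every node lies in the intervals of at most $4LT/k$ pairs of $U$.*

*Proof.* In one iteration, fix $\sigma$ and order $A$ by detour. The first $\lfloor L|A|/k\rfloor+1$ nodes, if there are that many, contain a new pivot except with probability $e^{-L}$. So $|I(\sigma)\cap A|\le L|A|/k$ for all $\sigma$. The first iteration gives the first claim.

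The counts in step 5 sum to at most $L|A|$. Fewer than half the nodes survive, so $A$ ends empty. By a Chernoff bound, a node that lies in more than $4LT/k$ intervals survives with high probability. Intervals only shrink, which gives the second claim. □

From now on the pivots are fixed and $k\le n$. Put

$$p=k/n,\qquad K=\lceil L/p\rceil,\qquad \Delta=\lceil T/n\rceil,\qquad \theta=\Big\lfloor\frac{\varepsilon T}{mK}\Big\rfloor,\qquad q=\frac{L}{\varepsilon\theta}.$$

Intervals have at most $K$ nodes. If $T<2mK^2/\varepsilon^2$, we evaluate all of $U$ and stop. Otherwise,

$$K\le\varepsilon\theta,\quad \theta\le\Delta\le 2T/n,\quad q\le p,\quad mK\theta\le\varepsilon T,\quad qT\le 2LmK/\varepsilon^2.\tag{1}$$

### 3.3 Finding the middle of a path

Split the pairs of $U$ with a given source into as few *rows* of at most $\Delta$ pairs as possible. Split the pairs with a given sink into *columns* in the same way. Adding empty ones, we have exactly $2n$ rows and $2n$ columns. A row and a column share at most one pair.

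For the analysis, fix $Q$ and discard its infinite arcs. It has no negative cycles. Break ties by adding tiny generic positive amounts to its lengths, so that cycles are positive and shortest paths are unique. The paths from one source then form a tree, and so do the paths to one sink.

Call $\sigma\in U$ *live* if $w_Q(\sigma)<t(\sigma)$. The pivots already settle every other pair. The path of a live pair lies inside its interval.

An arc is *heavy* for a row or column if at least $\theta$ of its live pairs use the arc, and *light* otherwise. Let $z_0,z_1,\dots$ be the path of a live pair $\sigma$. By the tree property, the arcs heavy for its row form a prefix, say of $i$ arcs. The arcs light for its column form a prefix of $j$ arcs. Define

$$x(\sigma)=z_{\min(i,j)},\qquad y(\sigma)=z_{\max(i,j)}.\tag{2}$$

The *middle* of the path runs from $x(\sigma)$ to $y(\sigma)$. Each middle arc is either heavy for both the row and the column, or light for both.

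The procedure now selects each row and each column with probability $p$, and each pair with probability $q/p$, all independently. Let $W$ be the set of selected pairs in selected columns. Let $W_0$ consist of those that also lie in selected rows.

We evaluate all arcs out of the sources of selected rows and into the sinks of selected columns. This reveals $I(\sigma)$ for each $\sigma\in W_0$, and we evaluate $I(\sigma)\times I(\sigma)$. The expected cost is $O(kn+pqTK^2)=\tilde O(kn+mK^2)$.

An arc of $Q$ is *hidden* if no live pair of $W_0$ uses it. Every arc of $Q$ that is not hidden has now been evaluated.

**Proposition 3.** *With high probability, each hidden arc is heavy for fewer than $K$ rows and fewer than $K$ columns. Moreover, at most $2\varepsilon T$ live pairs have a hidden arc in their middle.*

*Proof.* Suppose an arc $e$ is heavy for $K$ rows, or heavy for $K$ columns, or used by $K\theta$ live pairs for whose row and column it is light. Since $K\le\theta$, in each case we can fix $K\theta$ live pairs using $e$, with at most $\theta$ in any row or column.

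We use Janson's inequality [10]. For indicators that are products of independent Bernoulli variables, the probability that all vanish is at most $\exp(-\mu^2/(2\bar\mu))$. Here $\mu$ is their expected sum, and $\bar\mu$ sums the expected products over ordered pairs sharing a variable, including the diagonal.

For membership of our pairs in $W_0$, we have $\mu=K\theta pq$ and $\bar\mu\le\mu(1+2\theta q)\le3\mu\theta q$. So $e$ is hidden with probability at most $e^{-Kp/6}\le e^{-L/6}$.

Hence no hidden arc falls under any of the three cases. Each one lies in the middle of at most $K^2+K\theta\le2K\theta$ paths. Sum over the $m$ arcs and use (1). □

We need three more properties of the sample, all holding with high probability.

- **(S1)** For any $n^{O(1)}$ sets $Z$, fixed before the selection and each contained in a row, $|Z\cap W|\le2q\max(|Z|,\theta)$ and $|Z|\le(2|Z\cap W|+L)/q$. In particular, $|W|\le8qT$.
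- **(S2)** Each selected column has at most $2q\Delta$ pairs in $W_0$. Every arc heavy for it is used by one of these pairs that is live.
- **(S3)** Each node lies in the intervals of at most $16qLT/k$ pairs of $W$.

The pairs of a row enter $W$ independently with probability $q$. The pairs of a selected column enter $W_0$ in the same way. As $q\theta\ge L$, Chernoff bounds give (S1) and (S2).

For (S3), a node lies in at most $s=4LT/k$ intervals, and a column contributes at most $\Delta\le ps/(2L)$ of them. So the selected columns contain at most $2ps$ of these pairs. The selection of pairs then keeps at most $4qs$.

### 3.4 Searching from a known sink

Let $\sigma=(a,b)\in W$ lie in column $\beta$. All arcs into $b$ are known, so evaluating $w(a,z)$ tests whether $z\in I(\sigma)$. We want to reach $x(\sigma)$ with few tests.

The search starts from the known set

$$S(\beta)=\{b\}\cup\bigcup_{\sigma'\in\beta\cap W_0}I(\sigma').$$

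It then moves backwards, guided by nonnegative weights $\pi$ on $V\times V$ (Figure 2).

```
Search(σ), for σ in W and in column β
1. test all nodes of S(β); let R be those that lie in I(σ)
2. while some untested z has Σ_{r in R} π(z,r) ≥ 1/K:
3.    test z, and add it to R if it lies in I(σ)
4. return R(σ) := R

Training
1. π(z,r) := 1/n² for all z, r
2. repeat k times:
3.    draw a uniform row α; evaluate all arcs out of its source
4.    for each σ in α ∩ W, mark all arcs from I(σ) \ R(σ) to R(σ)
5.    double π once on every marked arc; erase the marks
```
**Fig. 2.** The search and the training of its weights

**Proposition 4.** *After training, the expected number of live $\sigma\in W$ with $x(\sigma)\notin R(\sigma)$ is at most $4\varepsilon qT$. Searching all pairs of $W$ takes $\tilde O(qT\cdot mK^2/n)$ tests in total.*

*Proof.* Say that a live $\sigma\in W$ *fails* if $x(\sigma)\notin R(\sigma)$. In the notation of (2), the node $z_j$ is either $b$ or the tail of an arc heavy for the column. By (S2), it lies in $R(\sigma)$.

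So if $\sigma$ fails, then $i<j$, and some arc between $z_i$ and $z_j$ goes from $I(\sigma)\setminus R(\sigma)$ to $R(\sigma)$. This arc is light for the row. By (S1), it is used by at most $2q\theta$ live pairs of the row that lie in $W$. Training on a row with $f$ failing pairs therefore doubles at least $f/(2q\theta)$ arcs of $Q$.

A marked arc has weight below $1/K$, so each arc is doubled at most $L$ times. The sets $R(\sigma)$ grow with $\pi$, so the number of failing pairs never increases. If $F$ is its final value, then

$$k\cdot\frac{\mathbb E F}{2n}\cdot\frac1{2q\theta}\le mL .$$

This gives $\mathbb EF\le4q\theta mK\le4\varepsilon qT$.

For the cost, the arcs marked by one pair have total weight at most $K\cdot(1/K)=1$. By (S1), the final total weight is at most $1+2kq\Delta$. A search makes at most

$$1+2q\Delta K+K\sum_{r\in I(\sigma)}\sum_z\pi(z,r)$$

tests. Summing over $W$ with (S3) gives $O(qT\cdot Lq\Delta K)$. Finally, $q\Delta=\tilde O(mK/n)$ by (1). □

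The polynomial-time procedure searches every pair of $W$. Each successful search evaluates the arc $(a,x(\sigma))$.

### 3.5 Sharing the searches

There are up to $\tilde O(mK)$ pairs in $W$, but their nodes $x(\sigma)$ all come from one graph with $m$ arcs. We use this to manage with $\tilde O(m)$ searches.

Pad $W$ to exactly $\lceil8qT\rceil$ elements with dummies, which are not live and have $R=\emptyset$. Label $\sigma\in W$ by $x(\sigma)$ if it is live, and by $\bot$ otherwise.

Let $\mathcal H$ be the set of labelings obtained in this way from all weighted digraphs on $V$ with at most $m$ arcs, positive cycles and unique shortest paths. The values $t(\sigma)$, the rows, the columns and $\theta$ stay fixed. Thus $\mathcal H$ is known to the procedure, and it contains the true labeling.

**Proposition 5.** $\log|\mathcal H|=O(m\log^2n)$.

*Proof.* There are at most $(n^2+1)^m$ arc sets. Fix one, and treat its lengths as variables. A family of $s$ affine functions of $m$ variables has at most $(2s+1)^m$ sign patterns.

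Compute shortest walks by repeated squaring. Start with walks of at most one arc. In each round, choose for every $(a,b)$ the shortest concatenation of the current walks from $a$ to $z$ and from $z$ to $b$, breaking ties by $z$.

Given the previous rounds, the choices depend on the signs of at most $n^4$ linear functions. After $\lceil\log_2n\rceil$ rounds all shortest paths are determined. Another $n^2$ signs determine the live pairs. These data determine the labeling. □

Give the members of $\mathcal H$ positive weights. A node $z$ is *rare* for $\sigma$ if the labelings with $h(\sigma)=z$ carry less than a fraction $\varepsilon/K$ of the total weight. Figure 3 shows how the weights are used.

```
1. give every h in H weight 1;  J := 1 + ceil(log2|H| / ε)
2. draw τ uniformly from {0,...,J-1}
3. repeat τ times:
4.    draw a uniform σ of W and run Search(σ)
5.    double the weight of every h such that
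         h(σ) lies in R(σ) and is rare for σ
6. for each σ = (a,b) of W, evaluate (a,z) for all z not rare for σ
```
**Fig. 3.** Sharing the searches

**Proposition 6.** *Figure 3 evaluates $\tilde O(m^2K^2/n)$ arcs in expectation. The expected number of live $\sigma=(a,b)\in W$ for which $(a,x(\sigma))$ remains unevaluated is $O(\varepsilon qT)$.*

*Proof.* Imagine running all $J$ rounds. Since $|R(\sigma)|\le K$, a round multiplies the total weight by at most $1+\varepsilon$. The true labeling is therefore doubled at most

$$\log_2|\mathcal H|+J\log_2(1+\varepsilon)\le3\varepsilon J$$

times. It is doubled exactly when the drawn pair is live and $x(\sigma)$ is both in $R(\sigma)$ and rare. At the random time $\tau$, the expected fraction of such pairs is thus at most $3\varepsilon$. Adding the failing pairs of Proposition 4 gives the second claim.

By Propositions 4 and 5, step 4 runs $\tilde O(m)$ times at an average cost of $\tilde O(mK^2/n)$. Step 6 evaluates at most $K/\varepsilon$ arcs per pair, hence $\tilde O(mK^2)$ in total. This is within the bound because $m\ge n$. □

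### 3.6 From the sample to all pairs

*Proof of Theorem 1.* After Sections 3.2 and 3.3, train the weights. Then either search all of $W$ or run Figure 3. In both cases, let $F'$ count the live $\sigma=(a,b)\in W$ with $(a,x(\sigma))$ unevaluated. We have $\mathbb EF'=O(\varepsilon qT)$.

Fix a row $\alpha$ with source $a$. Its heavy arcs form a tree rooted at $a$, which contains $x(\sigma)$ for each live $\sigma\in\alpha$. The tree has at most $|\alpha|/\theta$ non-root leaves, because different leaves are used by disjoint sets of at least $\theta$ pairs.

Partition its non-root nodes into at most that many downward paths. Cut these paths at hidden arcs, and call the pieces *chains*. By Proposition 3 and (1), all rows together have at most $T/\theta+mK\le2T/\theta$ chains.

Call $z$ *reached* if $w_E(a,z)\le w_Q(a,z)$. The root is reached. Since the arcs within a chain have been evaluated, its unreached nodes form an initial segment.

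For every row and every downward path in its tree, consider the live pairs of the row whose node $x(\sigma)$ lies on that path. These are polynomially many sets, fixed before the selection, so (S1) applies to all of them. Summing over the unreached segments, the number of live pairs with $x(\sigma)$ unreached is at most

$$\frac{2F'}q+\frac{2T}\theta\cdot\frac Lq=\frac{2F'}q+2\varepsilon T .$$

Its expectation is $O(\varepsilon T)$.

Now repeat Sections 3.4 and 3.5 with all arcs reversed and with rows and columns exchanged. By (2), this exchanges $x$ and $y$. So $w_E(y(\sigma),b)\le w_Q(y(\sigma),b)$ for all but $O(\varepsilon T)$ live pairs in expectation. By Proposition 3, all but $2\varepsilon T$ live pairs have an evaluated middle. Every live pair with all three properties satisfies

$$w_E(a,b)\le w_Q(a,x)+w_Q(x,y)+w_Q(y,b)=w_Q(a,b).$$

It remains to choose $k$. Recall that $K=\tilde O(n/k)$ and $m\ge n$.

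- With Figure 3, the cost is $\tilde O(kn+m^2n/k^2)$. Take $k=\lceil m^{2/3}\rceil$.
- When all of $W$ is searched, the cost is $\tilde O(kn+m^2n^2/k^3)$ and the time is polynomial. Take $k=\lceil m^{1/2}n^{1/4}\rceil$.

If the chosen $k$ exceeds $n$, evaluate all arcs. □

## 4 Performance evaluation

We now apply Theorem 1 to single linkage, and then show the limits of every exact method.

### 4.1 Upper bounds

**Theorem 2.** *There are exact single-linkage algorithms, given neither $C$ nor $C_{\rm piv}$, whose expected numbers of evaluations on every metric are:*

1. *$\tilde O(NC^{2/3})$;*
2. *$\tilde O(N^{5/4}C^{1/2})$, in polynomial time;*
3. *$\tilde O(C_{\rm piv})$, in polynomial time.*

*Proof.* Let $\varepsilon=1/(32(2\log_2N+1))$. Suppose first that we have a guess $M\ge N$ that is at least $C$, or at least $C_{\rm piv}$ in case 3.

Fix a smallest certificate $Q$ and put $\lambda=\ell_Q$. In case 3, let $\lambda$ instead be the lower bound given by an optimal pivot set $P$. Apart from at most $M$ *exceptional* pairs, every pair $e$ is a non-tree pair for which ($\lambda(e)$, number) exceeds all keys on its tree path. This follows from Proposition 1, or from the definition of $C_{\rm piv}$.

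Let $E$ be the set of pairs evaluated so far. We have a routine that, for any set $U$ of pairs, achieves $\ell_E\ge\lambda$ on all but $\varepsilon|U|$ of them in expectation:

- In cases 1 and 2, apply Theorem 1 to the pairs $(a^+,b^-)$, with $m=6M+N$.
- In case 3, run Figure 1 on those pairs with $k=\lceil16LM/(\varepsilon N)\rceil$, at cost $\tilde O(M)$. A pair can be missed only if its interval contains one of the $2|P|\le2M/N$ copies of the optimal pivots. Proposition 2 bounds the number of such pairs.

We build the tree in Borůvka phases. With $c\ge2$ current components, a phase runs as follows.

1. Give each component the list of all pairs leaving it. Let $s$ be the least power of two that is at least $N^2$.
2. While $cs>M/\varepsilon$, run the routine on the union of the lists. Keep at most $s/2$ pairs in each list, those of least $E$-key, and halve $s$.
3. Evaluate the at most $M/\varepsilon$ remaining pairs.
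4. For each component, find the pair of least $E$-key among *all* pairs leaving it. Accept this pair if it has been evaluated.

Since $E$-keys never exceed true keys, every accepted pair is a tree pair, whatever the guess $M$.

For a component, let $\kappa$ be the least true key of a pair leaving it. Call a leaving pair *critical* if its $E$-key is at most $\kappa$. A pair that stops being critical never becomes critical again.

The tree path of a leaving pair contains a leaving pair, whose key is at least $\kappa$. So after the routine, a critical pair in a list is either exceptional or missed by the routine. The expected number of these is at most $M+\varepsilon cs\le2\varepsilon cs$.

Each pair occurs in at most two lists. A list loses a critical pair only if it holds more than $s/2$ of them. In one iteration this happens to at most $8\varepsilon c$ lists in expectation, and over the whole phase to at most $c/4$.

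Every other component has all its critical pairs evaluated in step 3, and so accepts a pair. A pair is accepted by at most two components. Hence the expected value of $c-1$ falls by a factor of at least $5/8$. After $O(\log N)$ phases, the tree is complete with probability at least $1-1/N$.

Finally, try $M=N,2N,4N,\dots$ until the tree is complete. Once $M\ge N^2$, evaluate everything. The cost bound for an attempt holds whether or not the guess is valid, and at most doubles with $M$. The expected total is therefore within a constant factor of the bound for the first valid guess. □

### 4.2 Lower bounds in constant dimension

The experiments in [14] suggest that dimension is the main obstacle to pruning. The obstacles below are present even in constant doubling dimension. Algorithms must still be exact on all metrics.

**Theorem 3.** *For every exact single-linkage algorithm there are inputs of constant doubling dimension with the following properties.*

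1. *For any positive integers $g,r$, there is one with $N=\Theta(g^2r)$ and $C=O(N^2/g^3+N\log N)$ on which the expected cost is $\Omega(N^2/g)$.*
2. *For arbitrarily large $N$, there is one with $C=O(N^{3/2}\sqrt{\log N})$ on which the expected cost is $\Omega(N^2/\log N)$.*

*Proof.* Both parts use one construction. Let $\rho=100N$ and $H=100\rho$. Place six classes of objects at the following positions.

| Class | $X$ | $\{o_X\}$ | $A$ | $B$ | $\{o_Y\}$ | $Y$ |
|---|---|---|---|---|---|---|
| Position | $-2\rho$ | $-\rho$ | $0$ | $H$ | $H+\rho$ | $H+2\rho$ |

Within a class, distances are those of points on a line with spacing 8. Between classes, the distance is the difference of positions plus a value $f\in\{4,6,8\}$. One further object $o$ has distance $H-1$ from all others.

This is a metric for every choice of $f$. For three different classes, use $8\le4+4$. For two objects in one class, their distances to another class differ by at most 4, and their own distance lies between 8 and $\rho$. Finally, all distances are below $2(H-1)$. The space is a union of seven subsets of lines, so it has constant doubling dimension.

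The first three classes form the left side and the last three the right side. By default, $f=8$ within a side and between $X$ and $Y$, and $f=4$ otherwise. We will change $f$ only on $X\times A$, $X\times B$ and $Y\times B$.

*What suffices.* Take all pairs containing $o$, $o_X$ or $o_Y$. Add the consecutive pairs and the end-to-end pair of each class, and one pair between every two classes. These $O(N)$ pairs determine all distances within classes.

They also force each pair of $X\times A$ or $Y\times B$ to be strictly longest in its triangle with $o_X$ or $o_Y$. The same holds for $X\times B$, $A\times Y$ and $X\times Y$, with $o$. So we obtain a certificate by adding pairs that give a lower bound of $H$ on all of $A\times B$.

*What is necessary.* Let $Q$ be a certificate that omits a pair $(a,b)\in A\times B$. Every pair leaving the left side has length at least $H-1$. By Proposition 1,

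$$d(u,v)-d_Q(a,u)-d_Q(v,b)\ge H-1$$

for some $\{u,v\}\in Q$. If $u\ne a$, the first node $z$ after $a$ on a shortest $Q$-path to $u$ satisfies $d(z,b)-d(z,a)\ge H-1$. Inspecting the classes shows that $z\in X$ and $f(z,b)\ge f(z,a)$. If $u=a$, then $v\ne b$ and the symmetric argument applies. Thus:

> $(*)$ $Q$ contains a pair $\{a,z\}$ with $z\in X$ and $f(z,b)\ge f(z,a)$, or a pair $\{b,z\}$ with $z\in Y$ and $f(z,a)\ge f(z,b)$.

Below we draw the input at random, and let $\xi$ be the number of evaluations.

*Part 1.* Let $A$, $B$, $X$ and $Y$ have $n=g^2r$ objects each. Divide both $A$ and $B$ into $g$ numbered blocks, each made of $r$ groups of $g$ objects. Each group of $A$ independently chooses a uniform *partner* in $X$, and gets $f=4$ to it. Each group of $B$ chooses a partner in $Y$ in the same way.

Then add $2\lceil\log_2g\rceil$ special objects to $X$, one for each bit position and bit value. Such an object has $f=6$ to the blocks of $A$ whose number has that value in that position. It also has $f=6$ to the blocks of $B$ whose number does not.

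Used as pivots, the special objects give the bound $H$ on all pairs from differently numbered blocks. For equally numbered blocks, take the pairs joining each object to its group's partner. Add the $gr^2$ pairs joining the partners of groups in corresponding blocks. These give the bound

$$(H+4\rho+8)-2(2\rho+4)=H .$$

Hence $C=O(n^2/g^3+n\log n)$.

There are $n^2/g$ pairs in equally numbered blocks, and no special object satisfies $(*)$ for them. Call a group *found* if a pair between one of its members and its partner is evaluated. By $(*)$, each of the $n^2/g$ pairs is evaluated or has an endpoint in a found group. One found group accounts for $g\cdot gr=n$ pairs.

Only evaluations between a group and its possible partners depend on that group's choice. Each of the first $n/2$ such evaluations finds the group with conditional probability at most $2/n$. At most $2\xi/n$ groups receive more. So at most $4\,\mathbb E\xi/n$ groups are found in expectation, and $n^2/g\le5\,\mathbb E\xi$.

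*Part 2.* Let $A$, $B$ and $X$ have $n$ objects each, and let $Y$ have one. Mark each pair of $X\times(A\cup B)$ independently with probability $s=\sqrt{3\ln n/n}$. Give marked pairs $f=6$.

Call the input *good* if every $(a,b)\in A\times B$ has a common marked neighbor, and every $z\in X$ has at most $2sn$ marked neighbors in each of $A$ and $B$. For large $n$, this has probability at least $1-2/n$. On a good input the marked pairs give the bound $H$ on $A\times B$, so $C=O(sn^2)$.

By $(*)$, an unevaluated pair $(a,b)$ requires an evaluated marked pair $\{a,z\}$ for which $\{z,b\}$ is marked too. If $\eta$ marked pairs are evaluated, a good input therefore has $n^2\le\xi+2sn\eta$. Independence of the marks gives $\mathbb E\eta\le s\,\mathbb E\xi$. Consequently,

$$(1-2/n)\,n^2\le(1+6\ln n)\,\mathbb E\xi .$$

Inputs that are not good contribute only $O(n)$ to $\mathbb E\xi$. So some good input has expected cost $\Omega(n^2/\log n)$. □

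**Corollary 1.** *For exact single linkage:*

1. *If $C\le N^{3/2-\delta}$, then $\tilde O(N^{2-\delta/2})$ expected evaluations suffice in polynomial time. No bound $O(N^{2-\delta'})$ with $\delta'>0$ holds for all inputs with $C=O(N^{3/2}\sqrt{\log N})$.*
2. *The best achievable worst-case ratio of expected evaluations to $C$ is $N^{2/3}$, up to logarithmic factors.*

*Proof.* The first claim combines part 2 of Theorem 2 with part 2 of Theorem 3. For the second, $C\ge N-1$ gives $NC^{2/3}=O(N^{2/3}C)$. Part 1 of Theorem 3 with $r=g$ gives the lower bound. □

### 4.3 Complete linkage

For complete linkage, the output is the sequence of merges with their heights, under any fixed tie-breaking rule. Here even a linear certificate may be of no use.

**Proposition 7.** *For every exact complete-linkage algorithm there are arbitrarily large inputs, of constant doubling dimension and with a certificate of size $O(N)$, on which the expected cost is $\Omega(N^2)$.*

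*Proof.* Let $A$ and $B$ each be a line of $n$ objects with spacing 2, and let $H=10n$. All distances between $A$ and $B$ equal $H$, except for one uniformly chosen *long pair* at $H+2$. Add an object $z$ at distance $H+1$ from all of $A$ and $2H$ from all of $B$. This is a metric of constant doubling dimension.

Take the consecutive and end-to-end pairs of both lines, all pairs containing $z$, and the long pair. They determine the distances within each line. They also confine the distances between the lines to $[H+2-4n,\,H+2+4n]\subset(2n,2H)$.

In every metric agreeing on these pairs, $A$ and $B$ are formed first, by the same merges. Then $z$ joins $A$ at height $H+1$, and the last merge has height $2H$. So these pairs form a certificate.

Without the long pair, $A$ would merge with $B$ at height $H$. An exact algorithm must therefore evaluate it. Finding it among $n^2$ candidates takes at least $n^2/2$ evaluations in expectation. □

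## 5 Conclusions

We compared exact HAC with the best possible pruning for each dataset. For single linkage, the best pivots can be matched within a polylogarithmic factor. Arbitrary certificates guarantee a polynomial saving when their size is polynomially below $N^{3/2}$, and this exponent cannot be raised. For complete linkage, no such guarantee exists. The results are asymptotic, and we have not tested the algorithms experimentally.

Three questions remain open. (i) For $C$ between $N$ and $N^{3/2}$, Theorem 3 gives a lower bound of roughly $N^{4/3}C^{1/3}$, against our upper bound of $NC^{2/3}$. Our bounds are tight only at the two ends of this range. (ii) We do not know whether $\tilde O(NC^{2/3})$ is attainable in polynomial time. (iii) Complete linkage needs a different benchmark, one that accounts for the cost of finding a single long pair.

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Trans. Algorithms*, 2(4), 2006.
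2. J. Augustine, S. Shetiya, M. Esfandiari, S. Basu Roy, and G. Das. A generalized approach for reducing expensive distance calls for a broad class of proximity problems. In *SIGMOD*, 2021.
3. P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova, and G. Yaroslavtsev. Approximation algorithms for spanner problems and directed Steiner forest. *Inf. Comput.*, 222, 2013.
4. T. Erlebach, M. Hoffmann, D. Krizanc, M. Mihalák, and R. Raman. Computing minimum spanning trees with uncertainty. In *STACS*, 2008.
5. R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 66(4), 2003.
6. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
7. M. L. Hetland. Optimal metric search is equivalent to the minimum dominating set problem. arXiv:2008.09607, 2020.
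8. J. Höckendorff, F. Hommelsheim, C. Sohler, and D. Yue. Tight bounds for $(1+\epsilon)$-approximation for minimum spanning trees in doubling metrics. arXiv:2607.13284, 2026.
9. P. Indyk. Sublinear time algorithms for metric space problems. In *STOC*, 1999.
10. S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*, Chapter 2. Wiley, 2000.
11. S. Kannan, C. Mathieu, and H. Zhou. Graph reconstruction and verification. *ACM Trans. Algorithms*, 14(4), 2018.
12. M. Kerber and A. Nigmetov. Metric spaces with expensive distances. arXiv:1901.08805, 2019.
13. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.
14. M. Nanni. Hierarchical agglomerative clustering in presence of expensive metrics. Technical report, ISTI-CNR, Pisa.
15. R. Paredes, E. Chávez, K. Figueroa, and G. Navarro. Practical construction of $k$-nearest neighbor graphs in metric spaces. In *WEA*, 2006.
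16. D. Shasha and T.-L. Wang. New techniques for best-match retrieval. *ACM Trans. Inf. Syst.*, 8(2), 1990.
17. M. Thorup and U. Zwick. Compact routing schemes. In *SPAA*, 2001.
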